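# A short proof of a corrected rank theorem for equality constraints in linear causal models

Claude

*Autonomous unpublished manuscript*

## Abstract

Knowing that two causal effects are equal can make an underdetermined system of instrumental variable equations solvable. Zhang, Cinelli, Chen and Pearl (2021) gave a graphical criterion for the combined system to have full rank almost everywhere. We give a short, self-contained proof of this criterion for acyclic linear models with standardized variables, and we correct its statement in two places. First, an instrument's path must be directed from any node it shares with an earlier path, which is automatic for paths without colliders. Second, if both edges $z\to y$ and $z\leftrightarrow y$ of an instrument occur in equality constraints, we exclude a null set of proportionality constants. In all other cases every constant is allowed. Two small nonidentifiable models show that neither restriction can be dropped. The proof factors a determinant one row at a time, and then rules out cancellation by changing the signs of variables.

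## 1 Introduction

Equality of effects often supplies the equation that instruments fail to provide. A confounder may act equally on two outcomes, or two members of a household may have the same influence on a third. Theorem 1 of Zhang et al. (2021) treats such cases together. It says that instrumental equations, known coefficients and equality constraints are linearly independent whenever each can be matched to an edge of its own.

However, the argument behind this simple statement is laborious. Each instrument has its own conditioning set, so the relevant determinant is not a minor of a single covariance matrix. The proof of Zhang et al. builds on that of Brito and Pearl (2002), who expand partial correlations recursively and then follow one monomial through all permutations in a determinant.

In this paper, we replace that calculation with two observations. After the paths are shortened and all other edges are set to zero, the last row of the instrument matrix has just one nonzero entry, so induction shows that the matrix is nonsingular. After the external constraints are appended, averaging over sign changes of the variables isolates this determinant from all competing terms. The only graphical results we use are two standard facts about d-separation.

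Read literally, the published theorem is false, so it cannot be proved without amendment. We require each path to be directed from any node it shares with an earlier path. This is no restriction for the collider-free paths of Brito and Pearl. We also exclude a null set of constants, but only when both edges from one instrument into the outcome occur in equality constraints. Section 3 gives a counterexample for each amendment. The complete proof is in the appendix.

## 2 Preliminaries

**Linear Structural Causal Models.** Let $G=(V,D,B)$ be an acyclic graph with directed edges $D$ and bidirected edges $B$. Each variable satisfies $v=\sum_{u\to v}\lambda_{uv}u+\eta_v$. The errors $\eta_v$ are jointly normal with positive definite covariance matrix. Two distinct errors have covariance $\varepsilon_{uv}$ if $u\leftrightarrow v$, and zero otherwise. We write $\theta_e$ for the coefficient of an edge $e$ of either kind.

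As in Zhang et al., all variables have mean 0 and variance 1. The edge coefficients then range over an open set containing the origin, and the correlation matrix $\Sigma=(\rho_{uv})$ is polynomial in them (Wright, 1921). The partial covariance
$$\sigma_{uv\cdot W}=\rho_{uv}-\Sigma_{uW}\Sigma_{WW}^{-1}\Sigma_{Wv}$$
is the covariance of $v$ with the residual of $u$ after regression on $W$. It is a rational function whose denominator equals 1 at the origin. We may therefore evaluate it *on a subgraph* $H$, by setting all coefficients outside $H$ to zero. It *vanishes on* $H$ if the resulting function is identically zero.

**Paths and Separation.** Walks may repeat nodes, and paths may not. The part of a path $p$ from $u$ to $v$ is $p[u\sim v]$. Each node counts as its own ancestor and descendant. An interior node of a walk is a *collider* if both adjacent edges have arrowheads at it. The walk is *open given* $W$ if its colliders are ancestors of $W$ and its other interior nodes lie outside $W$. The set $W$ *separates* $u$ from $v$ if no path between them is open. For distinct $u,v\notin W$ we use two facts.

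- **Fact 1** (Spirtes et al., 1998). The set $W$ separates $u$ from $v$ in $H$ if and only if $\sigma_{uv\cdot W}=0$ in every linear model with graph $H$, standardized or not.
- **Fact 2.** If there is an open walk from $u$ to $v$, there is an open path.

For Fact 2, repeatedly delete the stretch between two visits to a node $w$. If $w$ becomes a non-collider, it was one before, so $w\notin W$. If it becomes a collider, then by acyclicity it is an ancestor of a collider of the original walk.

**Partial-Instrumental Sets.** Fix a node $y$, a set $E$ of edges with arrowheads at $y$, and a subset $E'=\{e_1,\dots,e_{n'}\}$. For $e\in E$, let $x_e$ be the endpoint other than $y$.

**Definition 1** (Zhang et al., 2021). *The set $Z=\{z_1,\dots,z_{n'}\}$ is a* partial-instrumental set *for $E$ on $E'$ if each $z_i$ comes with a set $W_i\not\ni z_i$ and a path $p_i$ from $z_i$ to $y$ satisfying the following conditions.*

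1. *No node of $W_i$ descends from $y$, and $W_i$ separates $z_i$ from $y$ in a graph $G_i$ of one of two kinds:*
   - *(a) $G_i$ is $G$ without the directed edges of $E$;*
   - *(b) $E$ contains $z_i\leftrightarrow y$, no node of $W_i$ descends from $z_i$, and $G_i$ is $G$ without this edge and without the directed edges of $E$.*
2. *The path $p_i$ is open given $W_i$ and ends with $e_i$.*
3. *For $i<j$, the node $z_j$ is not on $p_i$. If $v\ne y$ lies on both $p_i$ and $p_j$, then $p_i[v\sim y]$ and $p_j[z_j\sim v]$ have arrowheads at $v$.*

**External Information.** We are given the coefficients of a set $E_k\subseteq E$ of $n_k$ edges. We are also given $n_e$ linearly independent constraints $c\,\theta_e+\theta_f=0$, where $e,f\in E$ and each $c$ is a constant. An edge *occurs* in a constraint if it has a nonzero multiplier there. Let $E_e$ be the set of edges that occur in some constraint.

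The *matching condition* requires that $E_k\cap E'=\emptyset$, and that one occurring edge can be selected from each constraint so that the selected edges are distinct and lie outside $E'\cup E_k$. We write $S$ for the set of selected edges.

Theorem 1 of Zhang et al. asserts that a partial-instrumental set and the matching condition yield a full-rank set of $n'+n_k+n_e$ linear constraints on $E$.

## 3 Motivating Examples and Related Work

In both examples below, the hypotheses of that theorem hold and $n'+n_k+n_e=|E|$. Its conclusion would therefore identify every coefficient in $E$.

### 3.1 A Collider Shared by Two Paths

Take the edge $z\to w$ and, for $i=1,2$, the edges $w\leftrightarrow x_i$, $x_i\to y$ and $x_i\leftrightarrow y$. Let $E=E'=\{x_1\to y,\ x_2\to y\}$, with no external information. Definition 1 holds with
$$p_1:\ w\leftrightarrow x_1\to y,\quad W_1=\emptyset,\qquad\qquad p_2:\ z\to w\leftrightarrow x_2\to y,\quad W_2=\{w\}.$$
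Write $a_i=\varepsilon_{wx_i}$. The correlations involving $y$ are
$$\rho_{zy}=0,\qquad \rho_{wy}=a_1\lambda_{x_1y}+a_2\lambda_{x_2y},\qquad \rho_{x_iy}=\lambda_{x_iy}+\varepsilon_{x_iy}.$$
Adding a small multiple of $(a_2,-a_1)$ to $(\lambda_{x_1y},\lambda_{x_2y})$ and subtracting it from $(\varepsilon_{x_1y},\varepsilon_{x_2y})$ leaves $\Sigma$ unchanged. The effects are therefore not identified.

### 3.2 Equalities on Both Edges of an Instrument

Let $G$ and $E$ consist of the edges $u\to y$, $u\leftrightarrow y$, $v\to y$ and $v\leftrightarrow y$. Then $\{u,v\}$ is a partial-instrumental set, with empty conditioning sets and the paths $u\to y$ and $v\leftrightarrow y$. Impose
$$\lambda_{uy}=\lambda_{vy}=\lambda,\qquad \varepsilon_{uy}=\varepsilon_{vy}=\varepsilon.$$
Selecting $v\to y$ and $u\leftrightarrow y$ satisfies the matching condition. Yet $\rho_{uv}=0$ and $\rho_{uy}=\rho_{vy}=\lambda+\varepsilon$, so only the sum is identified.

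### 3.3 Earlier Rank Arguments

The closest proof is that of Brito and Pearl (2002), for collider-free paths, directed edges in $E$ and no external information. It consists of a recursive formula for partial correlations, four path lemmas, a derivation of the equations, and two propositions showing that a chosen monomial survives in the determinant. The supplement of Zhang et al. (2021) starts from their expansion of the coefficients, and Chen et al. (2017) adapt their proof to auxiliary variables.

For instruments without conditioning, Foygel et al. (2012) isolate a monomial using a shortest system of half-treks; see also Weihs et al. (2018). Trek separation (Sullivant et al., 2010) describes the ranks of submatrices of $\Sigma$. Neither result directly covers a different conditioning set in each row, or external constraints with fixed constants.

We borrow two ideas from Brito and Pearl. Moving an instrument along its path is their Lemma 2, which we extend to paths with colliders. The observation that leaving a path for an earlier one creates a collider underlies their Lemmas 3–5. We use that observation to factor the determinant, which removes the need to expand any entry or compare any monomials. Our sign averaging is the usual orthogonality of characters.

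## 4 Problem Setup

We first make the desired conclusion precise.

**Definition 2** (Full-Rank Set). *Consider linear equations in $(\theta_e)_{e\in E}$ that hold in the model and are computable from $\Sigma$ and the external information. They form a* full-rank set *if their coefficient vectors are linearly independent for almost every parameter value consistent with that information.*

The next condition excludes the example of Section 3.1.

**Definition 3** (Regularity). *A partial-instrumental set is* regular *if, whenever $i<j$ and $v\ne y$ lies on both $p_i$ and $p_j$, the path $p_j[v\sim y]$ is directed from $v$ to $y$.*

By condition 3, $p_j$ enters such a node $v$ with an arrowhead. Regularity is therefore automatic if the paths have no colliders. Brito and Pearl require collider-free paths, and Zhang et al. describe their definition as reducing to that of Brito and Pearl, so this is plausibly the intended reading. Regularity also holds for arbitrary open paths that meet only at $y$.

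From now on, $Z$ is regular.

## 5 Constructing Graph-Induced Linear Constraints

Read $p_i$ from $z_i$ to $y$. Call an interior node $v$ a *stop* if the preceding edge has the form $\cdot\leftarrow v$, or if $v$ is a collider outside $W_i$. Let $t_i$ be the last stop, or $z_i$ if there is none, and put $q_i=p_i[t_i\sim y]$. Note that $t_i\notin W_i$. We use $t_i$ as the instrument in place of $z_i$.

**Lemma 1.** *The shortened paths have the following properties.*

- *(i) The node $t_i$ does not descend from $y$, and $W_i$ separates $t_i$ from $y$ in $G_i$. In case (b), $t_i$ descends from $z_i$ only if $t_i=z_i$.*
- *(ii) Each edge of $q_i$ has an arrowhead at its end nearer to $y$, and each collider of $q_i$ is in $W_i$.*
- *(iii) For $i<j$, the node $t_j$ is not on $p_i$. If $v\neq y$ lies on both $q_i$ and $q_j$, every edge of $q_i$ at $v$ has an arrowhead at $v$.*

Define a matrix $A$, with one row for each instrument and one column for each $e\in E$, by
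$$A_{ie}=\begin{cases}\sigma_{t_ix_e\cdot W_i}&\text{if $e$ is directed},\\ 1&\text{if $e$ is } t_i\leftrightarrow y,\\ 0&\text{otherwise.}\end{cases}$$
By Lemma 1(i), an edge $t_i\leftrightarrow y$ must be absent from $G_i$. So the middle case arises exactly when (b) holds and $t_i=z_i$. For a matrix $M$ and a set of edges $F$, let $M_F$ be the submatrix with columns $F$.

**Lemma 2.** *For each $i$,*
$$\sum_{e\in E}A_{ie}\,\theta_e=\sigma_{t_iy\cdot W_i}.\tag{1}$$

**Lemma 3.** *The rational function $\det A_{E'}$ is not identically zero.*

To see the idea of Lemma 3, take the paths $p_1: a\leftarrow v\leftrightarrow x_1\to y$ and $p_2: z\to v\to x_2\to y$, with $W_1=\emptyset$ and $W_2=\{a\}$. Then $t_1=v$ and $t_2=z$. Conditioning on $a$ opens the collider in $z\to v\leftrightarrow x_1$, so $A$ has no zero entry. But $v\to a$ lies on neither shortened path, and setting it to zero gives
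$$A=\begin{pmatrix}\varepsilon_{vx_1}&\lambda_{vx_2}\\ 0&\lambda_{zv}\lambda_{vx_2}\end{pmatrix}.$$
In general, we clear the last row in this way and repeat with one instrument fewer.

## 6 Adding the External Constraints

Let $C$ be the coefficient matrix of the $n_k+n_e$ external equations. A known edge contributes a unit row, and an equality constraint contributes a row with at most two nonzero entries.

**Lemma 4.** *Under the matching condition, $C_{E_k\cup S}$ is nonsingular.*

Lemmas 3 and 4 give one nonzero term in the Laplace expansion of the combined system. The main theorem says when the other terms cannot cancel it.

**Theorem 1.** *Let $Z$ be a regular partial-instrumental set for $E$ on $E'$, and let the external information satisfy the matching condition. Then the equations (1) and the external equations form a full-rank set of $n'+n_k+n_e$ linear constraints on $E$:*

1. *for all values of the constants $c$, provided that no $z\in Z$ has both $z\to y$ and $z\leftrightarrow y$ in $E_e$;*
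2. *without this proviso, for all values of the constants outside a set of Lebesgue measure zero.*

In particular, if $n'+n_k+n_e=|E|$, all coefficients in $E$ are identified almost everywhere in either case.

## 7 Case Studies

**Equiconfounding and Interference.** In the difference-in-differences analysis of Zhang et al., the external information reduces to a known edge. In their interference analysis, it relates two directed edges. Both analyses use empty conditioning sets, so the paths have no colliders and part 1 applies.

**Proportional Effects.** In the graph of Section 3.2, impose $\lambda_{vy}=\gamma_1\lambda_{uy}$ and $\varepsilon_{uy}=\gamma_2\varepsilon_{vy}$. The equations (1) become
$$\rho_{uy}=\lambda_{uy}+\gamma_2\varepsilon_{vy},\qquad \rho_{vy}=\gamma_1\lambda_{uy}+\varepsilon_{vy}.$$
The exceptional set in part 2 is the curve $\gamma_1\gamma_2=1$. It contains the case of plain equality, which is why the distinction between the two parts matters in practice.

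## 8 Conclusion

We proved the rank theorem for regular partial-instrumental sets by a row-by-row factorization and an average over signs. The result allows all constants unless the equality constraints involve both edges of one instrument, and almost all constants in that case. Like Brito and Pearl, we obtain the equations from shortened instruments, which suffices for the existence statement of Zhang et al. The example of Section 3.2 uses unit variances, and we leave open whether its exception persists when variances are free.

## Appendix: Proofs

All edges deleted to form $G_i$ meet $y$, and no directed path into $W_i$ passes through $y$. Hence a path of $G_i$ is open given $W_i$ in $G_i$ exactly when it is open in $G$.

### A.1 Proof of Lemma 1

(i) A directed path from $y$ to $z_i$ would lie in $G_i$ and avoid $W_i$, contrary to condition 1. This settles the case $t_i=z_i$.

Suppose that $t_i$ is a stop. Either it is a collider, or following the arrows from it back along $p_i$ leads to a collider or to $z_i$. So $t_i$ is an ancestor of $W_i\cup\{z_i\}$, which gives both claims about descendants.

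If $G_i$ contained an open path from $t_i$ to $y$, prefix it with $p_i[z_i\sim t_i]$. The resulting walk is open at the junction. Indeed $t_i\notin W_i$, and a stop can be a collider of this walk only if it is a collider of $p_i$, hence an ancestor of $W_i$. By Fact 2, this contradicts condition 1.

(ii) A violation of either claim would give a stop after $t_i$.

(iii) Let $v\ne y$ lie on $p_i$ and $p_j$. By condition 3 and regularity, $p_j$ enters $v$ with an arrowhead and leaves it with a tail. So $v$ is neither $z_j$ nor a stop of $p_j$, and hence $v\neq t_j$. If $v$ is on $q_i$, the edge before it, if any, has an arrowhead at $v$ by (ii). The edge after it has one by condition 3. ∎

### A.2 Proof of Lemma 2

Let $r$ be the residual of $t_i$ after regression on $W_i$, and put $y^*=y-\sum_{e\in E\cap D}\theta_ex_e$. Equation (1) says that $\operatorname{Cov}(r,y^*)$ equals $\varepsilon_{z_iy}$ when (b) holds and $t_i=z_i$, and equals zero otherwise.

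Form a model with graph $G_i$ by setting the deleted coefficients to zero, enlarging $\operatorname{Var}(\eta_y)$ if needed to keep the error covariance positive definite. The non-descendants of $y$ are unaffected. So $r$ is the same combination of errors as before, and it does not involve $\eta_y$. The new variable $y$ is the same combination of errors as $y^*$. In the new model, these two combinations are uncorrelated, by Lemma 1(i) and Fact 1.

In case (a), this gives $\operatorname{Cov}(r,y^*)=0$. In case (b), restoring $\varepsilon_{z_iy}$ adds $\varepsilon_{z_iy}$ times the coefficient of $\eta_{z_i}$ in $r$. No node of $W_i$ descends from $z_i$, so by Lemma 1(i) this coefficient is 1 if $t_i=z_i$ and 0 otherwise. ∎

### A.3 Proof of Lemma 3

Let $H_m$ consist of the edges of $q_1,\dots,q_m$ that do not meet $y$. Let $\Delta_m$ be the minor of $A$ with rows $1,\dots,m$ and columns $e_1,\dots,e_m$, where $\Delta_0=1$. We show by induction that $\Delta_m$ does not vanish on $H_m$.

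*For $k<m$, the entry $A_{me_k}$ vanishes on $H_m$.* If $e_k$ is bidirected, this holds because $t_m$ is not on $p_k$. If $e_k$ is directed, condition 3 shows that its tail $x$ is not on $q_m$. The entry is zero if $x\in W_m$, so assume $x\notin W_m$.

By Lemma 1(iii), any path in $H_m$ from $t_m$ to $x$ starts along $q_m$. It first leaves $q_m$ at some node $v$, by an edge of an earlier path. By Lemma 1(ii) and (iii), $v$ is a collider of this path. By the same two statements, the only directed edges of $H_m$ out of nodes of $q_m$ are forward edges of $q_m$. So all descendants of $v$ in $H_m$ lie on $q_m[v\sim y]$. By regularity they are non-colliders of $p_m$, hence outside $W_m$. The path is therefore blocked at $v$, and Fact 1 applies.

*The entry $A_{me_m}$ does not vanish on $H_m$.* If $e_m$ is directed, then $q_m$ without its last edge is open in $H_m$ by Lemma 1(ii), and Fact 1 applies. (If no edge remains, the entry is a positive partial variance.) If $e_m$ is bidirected, the open path $p_m$ cannot survive in $G_m$. So $p_m$ is the single edge $z_m\leftrightarrow y$, and the entry is 1.

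Consequently,
$$\Delta_m=A_{me_m}\,\Delta_{m-1}\qquad\text{on }H_m.$$
The second factor does not vanish on $H_m$, because it does not vanish on the subgraph $H_{m-1}$. A product of nonzero rational functions is nonzero. ∎

### A.4 Proof of Lemma 4

The known edges give unit rows supported on $E_k$. So it suffices to show that the equality constraints are independent on the columns $S$.

Suppose that a combination of $m\geq1$ of them, with all multipliers nonzero, is zero on $S$. Each of their $m$ selected edges must cancel, so it occurs in at least two of these constraints. But $m$ constraints contain at most $2m$ occurrences of edges. Hence no other edge occurs in them, and the combination is zero on all of $E$. This contradicts linear independence. ∎

### A.5 Proof of Theorem 1

Put $Q=E'\cup E_k\cup S$, and let $N$ be the square matrix obtained by stacking $A_Q$ on $C_Q$. It suffices to show that $\det N$ is not identically zero. Indeed, $A$ involves only non-descendants of $y$. So $\det N$ is a rational function of the coefficients outside $E$, which the external information does not restrict, and a nonzero rational function is nonzero almost everywhere.

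*Part 1.* Laplace expansion along the rows of $A$ gives
$$\det N=\sum_{F\subseteq Q,\ |F|=n'}T_F,\qquad T_F=\pm\det A_F\,\det C_{Q\setminus F}.$$
By Lemmas 3 and 4, $T_{E'}\ne0$.

Suppose that $T_F\neq0$ for some $F\ne E'$. Since $C_{Q\setminus F}$ has no zero row, $F$ avoids $E_k$. Since it has no zero column, $E'\setminus F\subseteq E_e$. Thus the symmetric difference $F\triangle E'$ lies in $E_e$. It cannot contain both $v\to y$ and $v\leftrightarrow y$. If it did, the column of $v\leftrightarrow y$ in $A$ would be nonzero, since it belongs to a nonzero minor. Then $v\in Z$, against the proviso. So the nodes $x_e$, for $e\in F\triangle E'$, are distinct.

Now choose signs $s_v=\pm1$ and replace every variable $v$ by $s_vv$. This takes a parameter point $\theta$ to another parameter point $\theta^s$, and multiplies $A_{ie}$ by $s_{t_i}s_{x_e}$. With $C$ held fixed, it multiplies $T_F$ by
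$$\chi_F(s)=\prod_i s_{t_i}\prod_{e\in F}s_{x_e}.$$
For every nonzero term with $F\ne E'$, the product $\chi_F\chi_{E'}=\prod_{e\in F\triangle E'}s_{x_e}$ is a nonempty product of distinct signs, so its average over $s$ is zero. Hence
$$2^{-|V|}\sum_s\chi_{E'}(s)\,\det N(\theta^s)=T_{E'}(\theta).$$
The right side is not identically zero, so neither is $\det N$.

*Part 2.* Discard the null set where some $c$ is zero, and rescale each constraint to read $\theta_{\text{selected}}=\gamma\,\theta_{\text{other}}$, where $\gamma$ is $-c$ or $-1/c$. Fix a parameter point at which $\det A_{E'}\ne0$. At this point, $\det N$ is a polynomial in the $\gamma$'s. When they are all zero, the rows of $C$ are the unit vectors of $E_k\cup S$, so the polynomial equals $\pm\det A_{E'}\neq0$. It is therefore nonzero outside a null set of constants. ∎
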